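# Constrained Trading Networks: A Proof by Least Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Kizilkale and Vohra showed that if the concave extension of an $M^\natural$-concave function attains a maximum over an integral polymatroid, then it does so at an integer point. We give a short proof from the definitions. Within a bounded box, an optimal lottery of least variance must be deterministic. The argument uses one exchange per coordinate and a dimension count. It needs no intersection theorem, duality, total unimodularity or augmenting paths. We then recover integral optima for trading networks whose valuations are separable, $M^\natural$-concave on one side and linear on the other, and we support these optima with prices and tolls.

## 1 Introduction

In a trading network the agents are vertices, and each arc is a contract that its two endpoints may execute a whole number of times. When utilities are quasi-linear and contracts are fully substitutable, a competitive equilibrium exists (Hatfield et al. 2013). Contracts may also compete for a shared resource, and then only some combinations are feasible. Whether prices can support an efficient outcome depends on a question of integrality. Can a lottery over outcomes, feasible only on average, do better than every feasible outcome?

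Kizilkale and Vohra (2020, Theorem 2.3) show that it cannot when welfare is $M^\natural$-concave and the constraints form an integral polymatroid. Their result for separable markets (Theorem 3.1) is a consequence. Their proof treats the cells on which the concave extension is linear, and the faces of the polymatroid, as M-convex sets. It then quotes the fact that taking convex hulls commutes with intersecting two such sets (Murota 2003, Theorem 4.22). That fact is a form of the polymatroid intersection theorem of Edmonds (1970), and it carries most of the difficulty.

Two other routes are known. One uses the M-convex intersection theorem (Murota 2003, Theorem 8.17), of which Murota (2004) gives a short direct proof. The combinatorial proofs known to us work with shortest paths or negative cycles in an auxiliary graph of exchanges. To apply that theorem here, one must also show that the integer points of a polymatroid have the exchange property and that the polymatroid is their convex hull. The other route describes the edges of the relevant polyhedra and appeals to unimodularity (Danilov, Koshevoy, and Murota 2001; Baldwin and Klemperer 2019; see Lang and Yang 2026 for a recent treatment by exchange axioms).

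The contribution of this paper is a proof that needs none of these structural results. Take an optimal lottery of least variance, and suppose that $k>0$ of its coordinates are random. One exchange per coordinate shows that these are exactly the fractional coordinates of its mean. The same exchanges give at least $k/2$ independent directions in which the lottery can be moved back and forth. The polymatroid also leaves at least $k/2$ directions free. The two spaces of directions must meet, and moving along a common direction lowers the variance.

The closest argument we know is the counting proof of matroid intersection in Lau, Ravi, and Singh (2011), which treats a linear objective. Lemma 2.2 is a version of their count, applied to directions instead of chains of constraints. Lemma 2.1 combines Edmonds' uncrossing with the choice of two fractional coordinates in pipage rounding (Calinescu et al. 2011; see also Shioura 2008). Exchanges within a convex combination appear in swap rounding (Chekuri, Vondrák, and Zenklusen 2010), and breaking ties by a sum of squares is a familiar device. What we believe is new is to apply the count to the lottery itself, so that a single tie-break by variance replaces the structure theory of the concave extension.

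Section 2 gives the definitions and the whole proof of the main theorem. Section 3 applies it to trading networks. Section 4 shows by example that the application cannot be strengthened in two natural ways.

## 2 Notation

Let $G=(N,E)$ be a finite directed multigraph. Agent $i\in N$ sells along her outgoing arcs $\delta_+(i)$ and buys along her incoming arcs $\delta_-(i)$. An **outcome** $x\in\mathbb Z_+^E$ records how many times each contract is executed. Until Section 3, $E$ may be any finite set.

For $x\in\mathbb R^E$ and $S\subseteq E$, write $x(S)=\sum_{e\in S}x_e$, and let $x^S$ be the restriction of $x$ to $S$. The indicator vectors of an element $u$ and a set $S$ are $\chi_u$ and $\chi_S$. Floors and ceilings are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Background on Discrete Convexity

We need only definitions. A **move** is a vector $\chi_u$, or a vector $\chi_u-\chi_v$ with $u\ne v$. A family of moves **covers** $F\subseteq E$ if the union of their supports is exactly $F$. The domain of $f:\mathbb Z^E\to\mathbb R\cup\{-\infty\}$ is $\operatorname{dom}f=\{y:f(y)>-\infty\}$.

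DEFINITION 2.1 *The function $f$ is **$M^\natural$-concave** if, for all $a,b\in\operatorname{dom}f$ and all $u$ with $a_u>b_u$,*

$$f(a-d)+f(b+d)\ge f(a)+f(b) \tag{1}$$

*holds either for $d=\chi_u$ or for some $d=\chi_u-\chi_v$ with $a_v<b_v$.*

Note that $a-d$ and $b+d$ belong to $\operatorname{dom}f$ and lie coordinatewise between $a$ and $b$.

DEFINITION 2.2 *An **integral polymatroid** is a set $P=\{x\in\mathbb R^E:x(S)\le\rho(S)\ \forall S\subseteq E\}$, where $\rho:2^E\to\mathbb Z$ satisfies $\rho(S)+\rho(T)\ge\rho(S\cup T)+\rho(S\cap T)$ for all $S,T$. A set $S$ is **tight** at $x\in P$ if $x(S)=\rho(S)$.*

This is the convention of Kizilkale and Vohra. The common variant with $x\ge0$ is treated after Theorem 2.1.

DEFINITION 2.3 *A **lottery** is a finitely supported probability distribution $\lambda$ on $\operatorname{dom}f$. Its **mean** is $m=\sum_y\lambda_y y$, its **value** is $\sum_y\lambda_yf(y)$, and its **variance** is $\sum_y\lambda_y\|y\|^2-\|m\|^2$. The **concave extension** $\hat f(x)$ is the supremum of the values of lotteries with mean $x$, and is $-\infty$ if there are none.*

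### 2.2 Optimality

The problem is

$$\text{maximize }\hat f(x)\quad\text{s.t. }x\in P. \tag{2}$$

We begin with the directions that an integral polymatroid $P$ leaves free.

LEMMA 2.1 *Let $m\in P$ and $F=\{u:m_u\notin\mathbb Z\}$. Then $F$ is covered by a family of moves $g$ that satisfy $g(S)=0$ for every set $S$ tight at $m$.*

**Proof.** If $S$ and $T$ are tight, then so are $S\cup T$ and $S\cap T$, because

$$m(S\cup T)+m(S\cap T)=\rho(S)+\rho(T)\ge\rho(S\cup T)+\rho(S\cap T).$$

Let $u\in F$. If no tight set contains $u$, take $g=\chi_u$. Otherwise let $T$ be the smallest tight set containing $u$, and let $R$ be the union of the tight sets missing $u$. The set $T\cap R$ is tight or empty, so $m(T\setminus R)$ is an integer. Since $T\setminus R$ contains $u$, it contains a second element $v$ of $F$. Every tight set contains both of $u,v$ or neither, so take $g=\chi_u-\chi_v$. ∎

LEMMA 2.2 *If two families of moves cover the same nonempty set $F$, then their linear spans share a nonzero vector.*

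**Proof.** From each family choose a basis of its span. Each basis still covers $F$, so it has at least $|F|/2$ members. If either has more, the two dimensions sum to more than $\dim\mathbb R^F$, and we are done. Otherwise the dimensions sum to $|F|$ and every basis vector has the form $\chi_u-\chi_v$. Both spans then lie in $\{r\in\mathbb R^F:r(F)=0\}$, which has dimension $|F|-1$, and again they meet. ∎

THEOREM 2.1 *Let $f$ be $M^\natural$-concave and $P$ an integral polymatroid. For every $x\in P$ there is an integer point $z\in P$ with*

$$\lfloor x\rfloor\le z\le\lceil x\rceil\qquad\text{and}\qquad f(z)\ge\hat f(x).$$

*In particular, if problem (2) has an optimizer, then it has an integer optimizer.*

**Proof.** The set $Q=\{y\in P:\lfloor x\rfloor\le y\le\lceil x\rceil\}$ has finitely many integer points, and $\lfloor x\rfloor$ is one of them. It therefore suffices to take any lottery with mean $x$ and find an integer point of $Q$ of at least the same value.

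Let $K$ be the part of $\operatorname{dom}f$ inside a bounded box that contains the support of this lottery. The lotteries on $K$ with mean in $Q$ form a nonempty compact set. Among those of greatest value, choose $\lambda$ of least variance. Let $m$ be its mean, and let $F$ be the set of coordinates that are not constant on its support. If $F=\emptyset$, then $m$ is the required point. Suppose that $F\ne\emptyset$.

*Step 1: one exchange per coordinate.* Fix $u\in F$. In the support of $\lambda$, choose $a$ with $a_u$ largest and $b$ with $b_u$ smallest, and let $d$ be the move given by (1). Then $a-d,\,b+d\in K$. Consider two transfers of probability:

$$\text{forward, from } b \text{ to } b+d;\qquad\qquad\text{backward, from } a \text{ to } a-d.$$

Making both, each of small size $\varepsilon>0$, preserves the mean and does not lower the value. It lowers the variance by $2\varepsilon\, d\cdot(a-b-d)$, where

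$$d\cdot(a-b-d)=(a_u-b_u-1)+(b_v-a_v-1)$$

and the second term is absent if $d=\chi_u$. Each term is nonnegative. By the choice of $\lambda$, neither the value nor the variance changes. This has two consequences.

First, $a_u=b_u+1$, so $m_u$ lies strictly between consecutive integers. As $u\in F$ was arbitrary, $F$ is exactly the set of fractional coordinates of $m$.

Second, the two transfers have opposite effects on the expectation of $\Phi(y)=(y,f(y),\|y\|^2)$:

$$\Phi(b+d)-\Phi(b)=-\big(\Phi(a-d)-\Phi(a)\big). \tag{3}$$

Write $d^u$ for $d$. It is supported on coordinates where $a$ and $b$ differ, so the moves $d^u$, $u\in F$, cover $F$.

*Step 2: a common direction.* By Lemmas 2.1 and 2.2 there is a nonzero vector $r=\sum_{u\in F}\gamma_ud^u$ with $r(S)=0$ for every $S$ tight at $m$. Also, $r$ vanishes on the integer coordinates of $m$. Hence $m+sr\in Q$ for all real $s$ near $0$.

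For such $s$, modify $\lambda$ by making, for each $u\in F$, a transfer of size $|s\gamma_u|$. Use the forward transfer for $u$ if $s\gamma_u>0$, and the backward one otherwise. Probability is removed only from the support of $\lambda$, so for small $|s|$ the result is a lottery $\lambda^s$ on $K$. By (3), the expectation of $\Phi$ changes by $s\,(r,\alpha,\beta)$, with the same constants $\alpha,\beta$ for both signs of $s$.

Thus $\lambda^s$ has its mean in $Q$, and the maximality of the value of $\lambda$ forces $\alpha=0$. So $\lambda^s$ also has greatest value. Its variance differs from that of $\lambda$ by

$$s(\beta-2m\cdot r)-s^2\|r\|^2,$$

which is negative for a suitable sign of $s\ne0$. This contradicts the choice of $\lambda$.

The last assertion of the theorem follows from $\hat f(z)\ge f(z)$. ∎

The domain of $f$ need not be bounded. Rounding preserves all integer bounds on coordinates, so the theorem also holds for $P\cap\mathbb R_+^E$. That set is bounded, so if it is nonempty its best integer point is an optimizer. On $P$ itself, which is unbounded below, the existence of an optimizer has to be assumed, as $f(y)=-y(E)$ shows. Kizilkale and Vohra leave this assumption implicit.

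## 3 Separable Utility

Suppose that agent $i$ values an outcome $x$ at

$$w_i^+\big(x^{\delta_+(i)}\big)+\sum_{e\in\delta_-(i)}c_ex_e,$$

where $w_i^+$ is $M^\natural$-concave and $c\in\mathbb R^E$. We set $w_i^+=-\infty$ outside the nonnegative orthant, which preserves Definition 2.1. The case of $M^\natural$-concave buyers and linear sellers is symmetric. Total welfare and its relaxation are

$$W(x)=\sum_iw_i^+\big(x^{\delta_+(i)}\big)+c\cdot x,\qquad \widetilde W(x)=\sum_i\hat w_i^+\big(x^{\delta_+(i)}\big)+c\cdot x.$$

Problem $EA$ is to maximize $\widetilde W$ over an integral polymatroid $P$. It is **feasible** if $\widetilde W(x)>-\infty$ for some $x\in P$.

THEOREM 3.1 *If problem $EA$ is feasible, then it has an integer optimizer $z$, and $\widetilde W(z)=W(z)$.*

**Proof.** The sets $\delta_+(i)$ partition $E$. To verify (1) for $W$, make the exchange within the part containing $u$; the linear terms cancel. So $W$ is $M^\natural$-concave.

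Running the agents' lotteries independently shows that $\widetilde W\le\hat W$. By Theorem 2.1, every $x\in P$ therefore satisfies $\widetilde W(x)\le W(y)$ for some integer $y\in P$. The set $P\cap\operatorname{dom}W$ is thus nonempty, and it is finite because it lies in $P\cap\mathbb Z_+^E$. Let $z$ maximize $W$ over it. Then $\widetilde W(x)\le W(z)\le\widetilde W(z)$ for all $x\in P$. ∎

Prices now follow from linear programming duality in the usual way. We place a **toll** $t_e$ on each arc, so that the seller receives $p_e$ per unit and the buyer pays $p_e+t_e$.

COROLLARY 3.1 *Let $z$ be as in Theorem 3.1. There are prices $p$ and tolls $t=\sum_S\mu_S\chi_S$, with $\mu\ge0$ and $\mu_S=0$ unless $S$ is tight at $z$, under which each agent's trades in $z$ maximize her utility over all her bundles.*

**Proof.** Let $K=\{y\in\operatorname{dom}W:|y_e-z_e|\le1\ \forall e\}$. Maximizing value over the lotteries on $K$ with mean in $P$ is a finite linear program. By Theorem 2.1, the point mass at $z$ solves it. Let $\mu_S\ge0$ be optimal dual variables for the inequalities of $P$. By complementary slackness, $\mu$ is supported on tight sets, and $z$ maximizes $h(y)=W(y)-t\cdot y$ over $K$.

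Suppose that $h(a)>h(z)$ for some $a\in\mathbb Z^E$, and take such an $a$ nearest to $z$. Apply (1) to the pair $a,z$, in the appropriate order, at a coordinate where they differ. This gives $z'\in K$ and a point $a'$ strictly nearer to $z$ than $a$, with $h(a')+h(z')\ge h(a)+h(z)$. Then $h(a')\ge h(a)>h(z)$, a contradiction. So $z$ maximizes $h$ over $\mathbb Z^E$.

Put $p=c-t$. Every purchase now gives zero surplus, so all purchases are optimal. The function $h$ is the sum of the agents' profits from sales. These depend on disjoint sets of arcs, so $z$ maximizes each of them. ∎

For every $y\in P$ we also have

$$(c-p)\cdot y\le\sum_S\mu_S\rho(S)=(c-p)\cdot z.$$

Hence at the prices $p$ alone, with no tolls, $z$ maximizes the buyers' total surplus subject to $P$. If $P$ is a product of separate constraints on each agent's purchases, then $(z,p)$ is an ordinary competitive equilibrium in which each agent respects her own constraint.

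## 4 Impossibility

Kizilkale and Vohra (2020, Example 1) show that integrality can fail without separability. We add two elementary examples on the scope of Section 3. The first shows that when a constraint is shared, an equilibrium must account for it, for instance through tolls or in the definition of demand.

EXAMPLE 1 *There are two disjoint seller–buyer pairs, with arcs $e$ and $g$. Each seller can supply one unit at no cost, and each buyer values a unit at $1$. Let $\rho(S)=\min\{|S|,1\}$. Every outcome in $P$ leaves some arc unused. Its buyer demands nothing only if the price is at least $1$, and then its seller strictly prefers to sell. So no outcome in $P$ is supported by one price per arc and unconstrained demands.*

The second is the usual odd-cycle obstruction to intersecting three matroids. It shows that the linear side of the market cannot be allowed to be $M^\natural$-concave as well.

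EXAMPLE 2 *In a two-sided market, each of three arcs $e,g,h$ can carry one unit, which costs its seller nothing and is worth $1$ to its buyer. Arcs $e$ and $g$ have a common seller with unit supply. Arcs $g$ and $h$ have a common buyer with unit demand. The polymatroid requires $x_e+x_h\le1$. Any two trades conflict, so the best outcome has welfare $1$. The relaxation attains $3/2$ at $(\tfrac12,\tfrac12,\tfrac12)$.*

## 5 Conclusion

For $M^\natural$-concave welfare under integral polymatroid constraints, integrality rests on a property that the objective and the constraints share. Each allows any fractional coordinate to be adjusted in both directions with the help of at most one other. Two such systems of adjustments always have a common direction, and so an optimal lottery of least variance has no fractional coordinate.
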